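# Compressing Radial Neural Networks without Changing Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A radial neural network can be compressed, without changing its feedforward function, to widths that do not depend on its hidden widths. Training the compressed network, however, reproduces only a projected form of gradient descent on the original. We remove the projection. Suppose that the weights stay bounded and the loss decays exponentially to zero. Then a network of width $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ starts with the same function as the original and follows its ordinary gradient descent within $\varepsilon$ for all time. The bound holds at every depth and is uniform in the hidden widths, the initialization and all sufficiently small learning rates. It is optimal up to factors of $\log\log\frac1\varepsilon$. For two hidden layers, the optimal worst-case width is $\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$, and it is attained by an algorithm that reads only the initial weights.

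## 1 Introduction

A radial activation multiplies a vector by a function of its norm, so it commutes with orthogonal changes of basis. The paper *Model Compression via Symmetries of the Parameter Space*, cited below as [MC], uses this symmetry to reduce the hidden widths to $n_i^{\rm red}=\min(n_i,n_{i-1}^{\rm red}+1)$. Its main theorem has two parts. The reduced network $\mathbf R$ computes the same function as the original network $\mathbf W$, and gradient descent on $\mathbf R$ corresponds to *projected* gradient descent on $\mathbf W$.

The projection changes the training. Backpropagation leads into directions that no input reaches at initialization, and the reduction discards them. Examples in [MC] show a discrepancy after one step, and its concluding section asks for a relation between ordinary gradient descent on the two networks.

We determine how many additional neurons such a relation requires. Let $L$ be the number of layers and write $\ell=\log(1/\varepsilon)$.

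**Theorem 1.1** (Informal version of Theorems 4.3 and 4.5)**.** *Let $\mathbf W$ be a radial neural network with analytic activations, arbitrary hidden widths and arbitrary initial weights. Suppose that under gradient descent its weights stay bounded in operator norm and its loss decays exponentially to zero.*

1. *There is a compressed network $\mathbf R$ of hidden width $O(\ell\log\ell)$ with $f_{\mathbf R}=f_{\mathbf W}$, such that ordinary gradient descent on $\mathbf R$ and on $\mathbf W$ agree within $\varepsilon$ at every step $k\ge0$.*
2. *An algorithm that reads $\mathbf W$ but no training data achieves this with width $\varepsilon^{-o(1)}$, and with width $O(\ell/\log\ell)$ when $L=3$.*
3. *For every $L\ge3$, width $\Omega(\ell/\log\ell)$ is necessary in the worst case. For $\varepsilon=0$, no bound independent of the original widths exists.*

Our contributions are:

1. A width bound that needs no convergence hypothesis, and that depends on the number of steps only through the accumulated residual and the logarithm of the training time.
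2. A data-independent extension of the QR algorithm of [MC].
3. A Łojasiewicz inequality that is uniform in the widths, which extends both results to infinite time.
4. A lower bound that applies to all narrower networks, however they are constructed.

## 2 Related work

**Radial neural networks.** The results of [MC] are developed by Ganev, van Laarhoven & Walters (2021) and extended to acyclic quivers by Ganev & Walters (2022). Both papers retain the projection. Bird (2026) sparsifies these networks by singular value decompositions.

**Compression of training.** Exact reductions are known when a wide layer has narrow neighbors. Ziyin et al. (2026) treat quadratic models. Yi & You (2026) reduce a layer of a deep linear network to width $n_{i-1}+n_{i+1}$, which gives no reduction when adjacent layers are equally wide. Yaras et al. (2024) compress deep linear networks with scaled orthogonal initialization. Wang et al. (2025) compress a permutation-symmetric layer to polylogarithmic width while asymptotically preserving its training, and leave the scaling for deep networks open. We know of no earlier width-independent bound for ordinary training of deep radial networks from arbitrary initial weights.

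**Borrowed techniques.** Projecting onto snapshots of a trajectory is the reduced basis method (Grepl & Patera, 2005). For $L=3$, our algorithm is a block Krylov method, and its factorial rate parallels that for the matrix exponential (Saad, 1992). Related subspaces describe infinitely wide Gaussian linear networks (Chizat et al., 2022). The observation that accumulated residual controls error amplification is used for mean-field limits in [MF]. Lemma D.2 is a discrete counterpart of analytic smoothing for parabolic equations (Henry, 1981). Length bounds from gradient inequalities follow Łojasiewicz (1963) and Absil et al. (2005). The lower bound uses the counting method of Warren (1968).

## 3 Radial neural networks and their compressions

### 3.1 Radial neural networks

Fix $L\ge2$. For widths $\mathbf n=(n_0,\dots,n_L)$, let $\mathsf{Rep}(\mathbf n)$ be the space of tuples $\mathbf W=(A_i,b_i)_{i=1}^L$ with $A_i\in\mathbb R^{n_i\times n_{i-1}}$ and $b_i\in\mathbb R^{n_i}$. We write $|\cdot|$ for Euclidean and Frobenius norms, and set
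$$\|\mathbf W\|=\max_i\max(\|A_i\|_{\rm op},|b_i|).$$

The activations are $a_i(v)=h_i(|v|)v/|v|=\lambda_i(|v|^2)v$, where $h_i$ is locally Lipschitz on $[0,\infty)$ and $h_i(0)=0$. The feedforward function is $f_{\mathbf W}(x)=z_L$, where
$$z_0=x,\qquad y_i=A_iz_{i-1}+b_i,\qquad z_i=a_i(y_i).$$

### 3.2 The training problem

Fix inputs $x_1,\dots,x_N$ and a real analytic map $\Psi:\mathbb R^{Nn_L}\to\mathbb R^s$. For all hidden widths, the **residual**, the **loss** and the **gradient descent map** are
$$r(\mathbf W)=\Psi\big(f_{\mathbf W}(x_1),\dots,f_{\mathbf W}(x_N)\big),\qquad \mathcal L=\tfrac12|r|^2,\qquad \gamma(\mathbf W)=\mathbf W-\eta\nabla\mathcal L(\mathbf W).$$
For least squares, $\Psi$ subtracts the targets. Any nonnegative analytic total cost $\mathcal C$ is covered by $\Psi=\sqrt{2(1+\mathcal C)}$. We write $\mathbf W_k=\gamma^k(\mathbf W)$.

Fix $B\ge\max(1,|x_1|,\dots,|x_N|)$ and put $\|f\|=\sup_{|x|\le B}|f(x)|$. Fix also a compact set $I\subset[0,\infty)$ near which every $\lambda_i$ agrees with a function holomorphic on a complex neighborhood of $I$.

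**Definition 3.1.** A network is **admissible** if $\|\mathbf W\|\le B$ and $|y_i(x_j)|^2\in I$ for all $i,j$.

For $h(t)=t$, $\tanh t$ or $t/\sqrt{1+t^2}$, one can choose $I$ so that the second condition follows from the first. For the squashing function and the shifted ReLU, it says that the training data avoid the singular radius. Only operator norms are bounded, so the matrices may have full rank and be unbalanced. Gaussian matrices with entries of variance $1/\max(n_{i-1},n_i)$ are a typical example.

**Notation:** The *training problem* consists of $L,n_0,n_L$, the activations, the inputs, $\Psi$, $B$ and $I$. Positive constants $c,C$ depend only on the training problem and may change from line to line. We assume $0<\eta\le\eta_0$, where $\eta_0\le1$ is a sufficiently small such constant. No constant depends on the hidden widths, on $\mathbf W$ or on $\eta$. Put $D=n_L+L(n_0+L)$.

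### 3.3 Compressions

A **compression** to widths $\mathbf m$ is a tuple $\mathbf Q$ of linear isometric embeddings $Q_i:\mathbb R^{m_i}\to\mathbb R^{n_i}$, where $Q_0$ and $Q_L$ are identities. Its **width** is $\max_{0<i<L}m_i$. It defines an isometric embedding $\mathsf{Rep}(\mathbf m)\to\mathsf{Rep}(\mathbf n)$ by
$$\mathbf Q\cdot(A_i,b_i)_i=(Q_iA_iQ_{i-1}^T,\ Q_ib_i)_i,$$
with adjoint $\mathbf Q^T\cdot$. Since radial activations commute with isometric embeddings, $f_{\mathbf Q\cdot\mathbf R}=f_{\mathbf R}$.

**Definition 3.2.** Set $\mathbf R=\mathbf Q^T\cdot\mathbf W$ and $\mathbf U=\mathbf W-\mathbf Q\cdot\mathbf R$. The compression is **$\varepsilon$-faithful up to step $K$** if $f_{\mathbf R}=f_{\mathbf W}$ on $\mathbb R^{n_0}$ and, for $0\le k\le K$,
$$\big|\gamma^k(\mathbf W)-\mathbf Q\cdot\gamma^k(\mathbf R)-\mathbf U\big|\le\varepsilon,\qquad \big\|f_{\gamma^k(\mathbf W)}-f_{\gamma^k(\mathbf R)}\big\|\le\varepsilon .$$

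Up to the error $\varepsilon$, these are the conclusions of Theorems 4.3 and 4.7 of [MC], with ordinary gradient descent on both networks.

## 4 Main theoretical results

### 4.1 The sweep algorithm

The algorithm of [MC] makes one forward pass through the layers. Ours alternates forward and backward passes. Each sum of subspaces is computed by a QR decomposition.

**Algorithm 1: QR sweeps**

```
input : W = (A_i, b_i), number of sweeps p
S_i ← 0 for 0 < i < L;   F_0 ← R^{n_0};   S_L ← R^{n_L}
repeat p times
    for i = 1, ..., L-1:   F_i ← S_i + span(b_i) + A_i F_{i-1}
    for i = L-1, ..., 1:   S_i ← F_i + A_{i+1}^T S_{i+1}
Q_i ← orthonormal basis of S_i for 0 < i < L
return Q and R = Q^T · W
```

**Lemma 4.1.** *The output has width at most $DL^{2p}$. If $L=3$, it has width at most $(2p+1)(n_0+n_3+2)$.*

### 4.2 Finitely many steps

**Theorem 4.2.** *Let $\mathbf W_0,\dots,\mathbf W_K$ be admissible and let $0<\varepsilon\le1$. Set $T=\eta K$, and let $\Lambda\ge1$ satisfy $\eta\sum_{k<K}|r(\mathbf W_k)|\le\Lambda$. Put*
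$$H=\Lambda+\log(1+T),\qquad \ell_T=\log\frac{1+T}{\varepsilon}.$$

1. *Some compression of width at most $CH(H+\ell)$ is $\varepsilon$-faithful up to step $K$.*
2. *The output of Algorithm 1 is $\varepsilon$-faithful up to step $K$ whenever*
$$p\ \ge\ C\Big(\Lambda+\frac{\ell_T}{\log(e+\ell_T/\Lambda)}\Big).$$

One can always take $\Lambda=C(1+T)$. If the loss is $O((1+\eta k)^{-2})$, the first part gives width $O(\log^2((K+2)/\varepsilon))$.

The first compression is built from snapshots of the wide run. The second uses no data, so one output serves every training problem for which the displayed inequality holds.

### 4.3 All time

Let $\mathcal L_*$ be the infimum of $\mathcal L$ on $\mathsf{Rep}(\mathbf n)$.

**Theorem 4.3.** *Let all $\mathbf W_k$ be admissible and let $0<\varepsilon\le1/100$. Under each hypothesis below, there are compressions of at most the stated widths that are $\varepsilon$-faithful for all $k\ge0$ simultaneously. Here $C$ may also depend on $\kappa,\mu>0$.*

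| Hypothesis | Snapshots, any $L$ | Algorithm 1, $L=3$ | Algorithm 1, any $L$ |
|---|---|---|---|
| (a) $\lvert r(\mathbf W_k)\rvert\le\kappa e^{-\mu\eta k}$ | $C\ell\log\ell$ | $C\ell/\log\ell$ | $e^{C\ell/\log\ell}$ |
| (b) $\eta\sum_{k\ge0}\lvert r(\mathbf W_k)\rvert\le\kappa$ | $C\ell^2$ | $C\ell/\log\ell$ | $e^{C\ell/\log\ell}$ |
| (c) $\mathcal L(\mathbf W_k)-\mathcal L_*\le\kappa e^{-\mu\eta k}$ | $C\ell^2$ | $C\ell$ | $\varepsilon^{-C}$ |

Case (c) does not require the network to fit the data. With no convergence hypothesis at all, the wide run still projects to a slightly perturbed narrow run.

**Proposition 4.4.** *Let all $\mathbf W_k$ be admissible and let $0<\varepsilon\le1$. There is a compression of width at most $C/\varepsilon$ such that $\mathbf R_k=\mathbf Q^T\cdot\mathbf W_k$ satisfies, for all $k\ge0$,*
$$\|f_{\mathbf R_k}-f_{\mathbf W_k}\|\le\varepsilon,\qquad |\mathbf R_{k+1}-\gamma(\mathbf R_k)|\le\eta\varepsilon .$$

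### 4.4 The lower bound

**Theorem 4.5.** *For every $L\ge3$ there is a least squares training problem with identity activations that has the following properties. The wide runs below are admissible and satisfy hypothesis (a) with $\kappa=3$ and $\mu=1$. A competitor is any network of widths $(1,m_1,m_2,1,\dots,1)$, with arbitrary initial parameters and an arbitrary constant learning rate.*

1. *For all small $\varepsilon$, there are a network $\mathbf W$ of widths $(1,n,n,1,\dots,1)$ and a learning rate $\eta\le\eta_0$ such that every competitor whose output at $x=1$ stays within $\varepsilon$ of $f_{\mathbf W_k}(1)$ for all $k$ has $\max(m_1,m_2)\ge c\,\ell/\log\ell$.*
2. *For every $n$ and every $\eta\le c$, there is a network $\mathbf W$ of these widths such that exact agreement for $k<n$ requires $\max(m_1,m_2)\ge(n-2L)/5$.*

Thus, under hypothesis (a), the optimal worst-case width is $\Theta(\ell/\log\ell)$ for $L=3$, and $\ell^{1+o(1)}$ for every $L\ge3$.

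## 5 Conclusions and future work

Ordinary gradient descent on a wide radial network can be reproduced for all time by a narrow one. When the loss decays exponentially to zero, the required width is essentially logarithmic in $1/\varepsilon$.

Several limitations remain. The constants depend on the depth and the data, and those for infinite time involve a Łojasiewicz exponent that we do not estimate. The lower bound uses the identity activation and, in its first part, a learning rate depending on $\varepsilon$. For $L\ge4$, the upper and lower bounds differ by a factor $(\log\ell)^2$, and our polylogarithmic construction needs the wide run. We do not know whether a data-independent algorithm can match it. This work is theoretical and reports no experiments.

## References

- [MC] Anonymous. *Model compression via symmetries of the parameter space.* Manuscript.
- [MF] *Identical mean-field predictions, exponentially different width requirements.* arXiv:2612.44103.
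- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- G. Bird. Isotropic activation functions enable deindividuated neurons and adaptive topologies. arXiv:2602.23405, 2026.
- L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980, 2022.
- I. Ganev, T. van Laarhoven, R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550, 2021.
- I. Ganev, R. Walters. Quiver neural networks. arXiv:2207.12773, 2022.
- M. Grepl, A. Patera. A posteriori error bounds for reduced-basis approximations of parametrized parabolic partial differential equations. *ESAIM: M2AN* 39, 2005.
- D. Henry. *Geometric Theory of Semilinear Parabolic Equations.* Springer, 1981.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
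- J. Matoušek. *Lectures on Discrete Geometry.* Springer, 2002.
- Y. Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.* 29, 1992.
- H.-Y. Wang, D. Luo, T. Poggio, I. Chuang, L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
- C. Yaras, P. Wang, L. Balzano, Q. Qu. Compressible dynamics in deep overparameterized low-rank learning & adaptation. arXiv:2406.04112, 2024.
- J. Yi, L. You. Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272, 2026.
- L. Ziyin, Y. Xu, T. Poggio, I. Chuang. Neural quadratic forms: a unified minimal model for sudden learning and scaling laws. arXiv:2608.13335, 2026.

## A Organization of appendices

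Appendix B reduces faithfulness to approximating at most $D$ vectors per layer and per step. Appendices C and D approximate these vectors by sweeps and by snapshots, which proves Theorem 4.2. Appendix E passes to infinite time. Appendix F proves the lower bound.

## B Frames and stability

### B.1 Frames

Set $X_0=\mathrm{id}_{n_0}$ and $\Phi_L=\mathrm{id}_{n_L}$. For $0<i<L$, define
$$X_i=[\,A_iX_{i-1}\ \ b_i\,],\qquad \Phi_i=[\,X_i\ \ A_{i+1}^T\Phi_{i+1}\,].$$
We call $\Phi(\mathbf W)=(\Phi_1,\dots,\Phi_{L-1})$ the **frame** of $\mathbf W$. Each $\Phi_i$ has at most $D$ columns.

Choose a compact neighborhood $I'$ of $I$ in $[0,\infty)$ with the same analyticity property. Let $\mathcal K$ be the class of admissible networks, of all hidden widths. Let $\mathcal K'$ be the corresponding class for $B+1$ and $I'$. Balls are taken in the norm $|\cdot|$.

**Lemma B.1.**

1. *On $\{\|\mathbf W\|\le3B\}$, the maps $r$, $\Phi$, and $y_i(x),z_i(x)$ for $|x|\le B$ are bounded by $C$ and $C$-Lipschitz in $\mathbf W$. In particular, the ball of radius $c$ about a point of $\mathcal K$ lies in $\mathcal K'$.*
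2. *On the ball of radius $c$ about a point of $\mathcal K'$, the maps $r$ and $\Phi$ equal their Taylor series. The $j$-th coefficients have norm at most $C^{j+1}$ as multilinear maps.*
3. *If $\mathbf W\in\mathcal K'$ and $E=|\mathbf V-\mathbf W|\le c$, then $\eta\|dr(\mathbf V)\|_{\rm op}^2\le1$ and*
$$\mathcal L(\gamma\mathbf W)\le\mathcal L(\mathbf W)-\tfrac\eta2|\nabla\mathcal L(\mathbf W)|^2,\tag{B.1}$$
$$|\gamma\mathbf V-\gamma\mathbf W|\le\big(1+C\eta(|r(\mathbf W)|+E)\big)E.\tag{B.2}$$

*Proof.* Any two vectors lie in a plane, so $a_i$ is Lipschitz on bounded sets with a constant independent of the dimension. The first claim follows by induction on the layers.

For the second, perturb $\mathbf W\in\mathcal K'$ by a complex $\mathbf Z$ with $|\mathbf Z|\le c$, and read $|y|^2$ as $y^Ty$. Inductively, $y_i(x_j)$ and $y_i(x_j)^Ty_i(x_j)$ change by at most $C|\mathbf Z|$, so the latter stays in the domain of holomorphy of $\lambda_i$. Thus $r$ and $\Phi$ are holomorphic and bounded by $C$ on this complex ball. Apply Cauchy's estimate on complex lines and then polarization, which costs a factor $j^j/j!\le e^j$.

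After shrinking $c$, the first two derivatives of $r$ are therefore bounded on the ball. For small $\eta_0$, this gives the bound on $dr$ and, by Taylor's theorem, (B.1). Finally,
$$d\gamma=(1-\eta\,dr^Tdr)-\eta\langle r,d^2r\rangle .$$
The first term has operator norm at most $1$. Integrating along the segment from $\mathbf W$ to $\mathbf V$ gives (B.2). $\square$

### B.2 Compressing the gradient

Given a compression, let $S_i=\operatorname{im}Q_i$ and $P_i=Q_iQ_i^T$. Let $\Pi\mathbf W=\mathbf Q\cdot(\mathbf Q^T\cdot\mathbf W)$, an orthogonal projection of $\mathsf{Rep}(\mathbf n)$. The **defect** of $\mathbf W$ is
$$\mathsf d(\mathbf W)=\max_{0<i<L}|(1-P_i)\Phi_i(\mathbf W)|.$$

**Lemma B.2.**

1. *If the columns of each $X_i(\mathbf W)$ lie in $S_i$, then $f_{\Pi\mathbf W}=f_{\mathbf W}$.*
2. *If $\mathbf W\in\mathcal K'$, then $|(1-\Pi)\nabla\mathcal L(\mathbf W)|\le C|r(\mathbf W)|\,\mathsf d(\mathbf W)$. In particular, $\nabla\mathcal L(\mathbf Q\cdot\mathbf R)=\mathbf Q\cdot\nabla\mathcal L(\mathbf R)$ whenever $\mathbf Q\cdot\mathbf R\in\mathcal K'$.*
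3. *If $\mathbf W\in\mathcal K$ and $\mathsf d(\mathbf W)\le c$, then the ball of radius $c$ about $\Pi\mathbf W$ lies in $\mathcal K'$, and*
$$\|f_{\Pi\mathbf W}-f_{\mathbf W}\|+|\nabla\mathcal L(\Pi\mathbf W)-\nabla\mathcal L(\mathbf W)|\le C\,\mathsf d(\mathbf W).$$

The first part is the lossless compression of [MC].

*Proof.* By induction, $y_i$ and $z_i$ are combinations of the columns of $X_i$. The coefficients are bounded by $C$ when $\mathbf W\in\mathcal K'$ and $|x|\le B$. Let primes denote quantities computed for $\Pi\mathbf W$. Then
$$y_i'-y_i=P_iA_iP_{i-1}(z_{i-1}'-z_{i-1})-P_iA_i(1-P_{i-1})z_{i-1}-(1-P_i)y_i.\tag{B.3}$$
Under the hypothesis of part 1, the last two terms vanish, and the claim follows by induction.

For each training input, let $\zeta_i=\partial\mathcal L/\partial y_i$ and $g_i=A_{i+1}^T\zeta_{i+1}$. Then $|\zeta_L|\le C|r|$ and, for $i<L$,
$$\zeta_i=\lambda_i(|y_i|^2)\,g_i+2\dot\lambda_i(|y_i|^2)\langle y_i,g_i\rangle\,y_i,\tag{B.4}$$
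where the dot denotes the derivative. By downward induction, $g_i$ and $\zeta_i$ are combinations of the columns of $\Phi_i$ with coefficients bounded by $C|r|$. The $i$-th component of $\nabla\mathcal L$ is the sum of $(\zeta_iz_{i-1}^T,\zeta_i)$ over the training inputs. The inequality in part 2 now follows from
$$\zeta_iz_{i-1}^T-P_i\zeta_iz_{i-1}^TP_{i-1}=(1-P_i)\zeta_iz_{i-1}^T+P_i\zeta_i\big((1-P_{i-1})z_{i-1}\big)^T.$$
For the identity in part 2, note that $\mathsf d(\mathbf Q\cdot\mathbf R)=0$, so $\nabla\mathcal L(\mathbf Q\cdot\mathbf R)$ lies in the image of $\Pi$. Now differentiate $\mathcal L(\mathbf Q\cdot\mathbf R)=\mathcal L(\mathbf R)$.

For part 3, (B.3) gives $|y_i'-y_i|+|z_i'-z_i|\le C\mathsf d(\mathbf W)$ for $|x|\le B$. This bounds the difference of the functions. Together with $\|\Pi\mathbf W\|\le B$ and Lemma B.1(1), it also gives the claim about the ball. Next, $|\zeta_L'-\zeta_L|\le C\mathsf d(\mathbf W)$, and
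$$g_i'-g_i=P_iA_{i+1}^TP_{i+1}(\zeta_{i+1}'-\zeta_{i+1})-P_iA_{i+1}^T(1-P_{i+1})\zeta_{i+1}-(1-P_i)g_i.$$
With (B.4), downward induction gives $|\zeta_i'-\zeta_i|\le C\mathsf d(\mathbf W)$. This bounds the difference of the gradients. $\square$

**Proposition B.3.** *Adopt the setting of Theorem 4.2. Suppose that the columns of each $X_i(\mathbf W)$ lie in $S_i$, and that*
$$\mathsf d(\mathbf W_k)\le\delta:=e^{-C_0(\Lambda+\ell_T)}\qquad(0\le k\le K),$$
*where $C_0$ is a sufficiently large constant. Then $\mathbf Q$ is $\varepsilon$-faithful up to step $K$. Moreover, the ball of radius $c$ about $\mathbf Q\cdot\gamma^K(\mathbf R)$ lies in $\mathcal K'$.*

*Proof.* Lemma B.2(1) gives $f_{\mathbf R}=f_{\mathbf W}$. Let $\mathbf V_k=\gamma^k(\Pi\mathbf W)$ and $E_k=|\mathbf V_k-\Pi\mathbf W_k|$, so that $E_0=0$. Lemma B.2(3) gives
$$|\Pi\mathbf W_{k+1}-\gamma(\Pi\mathbf W_k)|\le C\eta\delta,\qquad |r(\Pi\mathbf W_k)|\le|r(\mathbf W_k)|+C\delta,$$
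where the first bound also uses Lemma B.2(2). Fix a small constant $c_1$. As long as $E_k\le c_1/(1+T)$, (B.2) yields
$$E_{k+1}\le\Big(1+C\eta\Big(|r(\mathbf W_k)|+\frac1{1+T}\Big)\Big)E_k+C\eta\delta .$$
Iterating gives $E_{k+1}\le Ce^{C\Lambda}T\delta$, which is at most $c_1\varepsilon/(1+T)$ when $C_0$ is large. By induction, this bound holds up to step $K$.

Consequently a ball of radius $c$ about each $\mathbf V_k$ lies in $\mathcal K'$, and $\mathbf V_k=\mathbf Q\cdot\gamma^k(\mathbf R)$ by Lemma B.2(2). The same lemma gives
$$|\mathbf W_k-\mathbf V_k-\mathbf U|\le E_k+|(1-\Pi)(\mathbf W_k-\mathbf W)|\le E_k+C\Lambda\delta\le\varepsilon .$$
Finally, $\|f_{\mathbf W_k}-f_{\mathbf V_k}\|\le C(\delta+E_k)\le\varepsilon$. $\square$

## C The sweep algorithm

*Proof of Lemma 4.1.* If the width before a sweep is $m$, then $\dim F_i\le n_0+i(m+1)$. The width after the sweep is therefore at most $D+L^2m$, and the first bound follows.

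For $L=3$, let $G\subset\mathbb R^{n_1}\oplus\mathbb R^{n_2}$ be spanned by $b_1$, $b_2$ and the columns of $A_1$ and $A_3^T$, each in its own summand. Let $\mathcal A(v_1,v_2)=(A_2^Tv_2,A_2v_1)$. A sweep applies $A_2$ once and $A_2^T$ once. After $p$ sweeps, $S_1\oplus S_2$ thus lies in $\sum_{j=0}^{2p}\mathcal A^jG$. $\square$

*Proof of Theorem 4.2(2).* Let $\Pi_p$ and $\mathsf d_p$ be the projection and the defect after $p$ sweeps. Let $\mathbf Z$ lie in the image of $\Pi_p$. Its $i$-th matrix maps into $S_i$, its $i$-th bias lies in $S_i$, and the transpose of its $(i+1)$-st matrix maps into $S_i$. In the next sweep, forward induction therefore places the columns of $X_i(\mathbf W+\mathbf Z)$ in $F_i$. Backward induction places those of $\Phi_i(\mathbf W+\mathbf Z)$ in the new $S_i$. Hence
$$\mathsf d_{p+1}(\mathbf W+\mathbf Z)=0 .$$
In particular, $\mathsf d_p(\mathbf W)=0$ for $p\ge1$.

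Take $\mathbf Z=\Pi_p(\mathbf W_k-\mathbf W)$, so that $\|\mathbf W+\mathbf Z\|\le3B$. Lemmas B.1(1) and B.2(2) give
$$\mathsf d_{p+1}(\mathbf W_k)\le C|(1-\Pi_p)(\mathbf W_k-\mathbf W)|\le C\sum_{j<k}\eta|r(\mathbf W_j)|\,\mathsf d_p(\mathbf W_j).$$
Since $\mathsf d_0(\mathbf W_j)\le C$, we obtain for $p\ge1$
$$\mathsf d_p(\mathbf W_k)\le C^{p+1}\sum_{j_1<\dots<j_p<k}\ \prod_{a=1}^p\eta|r(\mathbf W_{j_a})|\le\frac{C^{p+1}\Lambda^p}{p!}\le\Big(\frac{C_1\Lambda}{p}\Big)^p .$$

Let $x=\ell_T/\Lambda$ and suppose $p\ge M\Lambda(1+x/\log(e+x))$. Then $p\ge cM\Lambda\sqrt{e+x}$, so $\log(p/(C_1\Lambda))\ge\frac12\log(e+x)$ for a large constant $M$. It follows that $\mathsf d_p(\mathbf W_k)\le e^{-M(\Lambda+\ell_T)/2}$. Proposition B.3 applies once $M\ge2C_0$. $\square$

## D Snapshots

We show that the frames along a run have small high-order differences, on time scales that grow as the residual shrinks. Write $\Delta g_k=g_{k+1}-g_k$.

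### D.1 A norm on sequences

For a sequence $g=(g_0,\dots,g_M)$ in a normed space, set
$$[g]_p=\max_{0\le k\le M-p}\binom{k+p}{p}|\Delta^pg_k|,\qquad \nu(g)=\sum_{p=0}^M2^{-p}[g]_p .$$
Then $\nu$ is a norm and $\max_k|g_k|\le\nu(g)$, with equality for constant sequences.

**Lemma D.1.**

1. *A multilinear map $\mathsf T$, applied termwise, satisfies $\nu(\mathsf T(g^1,\dots,g^j))\le\|\mathsf T\|\prod_a\nu(g^a)$.*
2. *If $0\le\omega\le1$, $v_0=0$ and $v_{k+1}=(1-\omega)v_k+g_k$ for $k<M$, then $\nu(v)\le3\min(M,1/\omega)\,\nu(g)$.*

*Proof.* For bilinear $\mathsf T$, the discrete Leibniz rule is
$$\Delta^p\mathsf T(g,g')_k=\sum_q\binom pq\mathsf T(\Delta^qg_k,\Delta^{p-q}g'_{k+q}).$$
Since $\binom{k+p}p\binom pq=\binom{k+q}q\binom{k+p}{p-q}$, we get $[\mathsf T(g,g')]_p\le\|\mathsf T\|\sum_q[g]_q[g']_{p-q}$. Sum over $p$. The multilinear case follows by inserting one argument at a time.

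For part 2, introduce the polynomials
$$G_k(\xi)=\big((1+(1+\xi)\Delta)^kg\big)_0=\sum_p\binom kp\Delta^pg_{k-p}\,\xi^p,$$
and define $V_k$ from $v$ in the same way. Thus $[g]_p$ is the largest norm of the coefficient of $\xi^p$ in $G_0,\dots,G_M$. From $\Delta v=-\omega v+g$ we obtain
$$V_{k+1}=(1-\omega-\omega\xi)V_k+(1+\xi)G_k,\qquad V_0=0 .$$
Hence the norms of the coefficients of every $V_k$ are bounded by the coefficients of
$$(1+\xi)\sum_{j<M}(1-\omega+\omega\xi)^j\sum_p[g]_p\,\xi^p .$$
Setting $\xi=\frac12$ gives $\nu(v)\le\frac32\sum_{j<M}(1-\omega/2)^j\,\nu(g)$, which implies the claim. $\square$

### D.2 Smoothing

**Lemma D.2.** *There is a constant $c_2$ with the following property. If $\mathbf V\in\mathcal K'$, $M\ge1$ and $\eta M|r(\mathbf V)|\le c_2$, then the sequence $(\Phi(\gamma^k\mathbf V))_{k=0}^M$ has $\nu$-norm at most $C$.*

*Proof.* Write $r(\mathbf V+u)=r_0+Ju+q(u)$, where $J=dr(\mathbf V)$. Put $\rho=|r_0|\le C$ and $\tau=\eta M$. By Lemmas B.1(2) and D.1(1), every sequence with $\nu(u)\le c$ satisfies
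$$\nu(q(u))\le C\nu(u)^2,\qquad \nu(dq(u))\le C\nu(u),\qquad \nu(\Phi(\mathbf V+u))\le C.\tag{D.1}$$
For such $u$, define $v=\mathcal T(u)$ by $v_0=0$ and
$$v_{k+1}=(1-\eta J^TJ)v_k-\eta J^T\alpha_k-\eta\beta_k,$$
where
$$\alpha=r_0+q(u),\qquad \beta=dq(u)^T\big(r_0+Ju+q(u)\big).$$
For $v=u$, this is the gradient descent recursion for $\gamma^k\mathbf V-\mathbf V$.

The operator $J^TJ$ has at most $s+1$ distinct eigenvalues $\sigma^2$, and each has $\eta\sigma^2\le1$. By Lemma D.1(2), the component $v^\sigma$ of $v$ in the corresponding eigenspace satisfies
$$\nu(v^\sigma)\le3\min(\tau,\sigma^{-2})\big(\sigma\nu(\alpha)+\nu(\beta)\big),\qquad \nu(Jv^\sigma)=\sigma\nu(v^\sigma).$$
Define $\nu_*(v)=\tau^{-1/2}\nu(v)+\nu(Jv)$. Since $\sigma\min(\tau,\sigma^{-2})\le\sqrt\tau$, summing over the eigenspaces gives
$$\nu_*(v)\le C_2\big(\nu(\alpha)+\sqrt\tau\,\nu(\beta)\big),\qquad C_2=6(s+1).$$

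Suppose $\nu_*(u)\le2C_2\rho$. Then $\nu(u)\le2C_2\sqrt\tau\rho\le C\sqrt{c_2}$, so (D.1) applies when $c_2$ is small. It gives $\nu(\alpha)\le\rho+C\tau\rho^2$ and $\nu(\beta)\le C\sqrt\tau\rho^2$. For small $c_2$, therefore,
$$\nu_*(\mathcal T(u))\le C_2\rho\,(1+C\tau\rho)\le2C_2\rho .$$
So $\mathcal T$ preserves this ball. The entry $v_{k+1}$ depends only on $u_0,\dots,u_k$. By induction, $\mathcal T^j(0)$ agrees with $(\gamma^k\mathbf V-\mathbf V)_k$ in positions $0,\dots,j$. The true sequence of increments is thus $\mathcal T^M(0)$, which lies in the ball. The last bound in (D.1) finishes the proof. $\square$

### D.3 Proof of Theorem 4.2(1)

*Step 1: extend the run backward.* Let $\mathcal B\subset\mathcal K'$ be a closed ball of constant radius about $\mathbf W$. For $\mathbf Y$ in the ball of half that radius and small $\eta_0$, the map $\mathbf V\mapsto\mathbf Y+\eta\nabla\mathcal L(\mathbf V)$ is a contraction of $\mathcal B$. Its fixed point is a $\gamma$-preimage of $\mathbf Y$ at distance at most $C\eta$.

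We can therefore take $k_0$ backward steps inside $\mathcal B$, where $k_0\ge4$ is a power of two with $c/2<\eta k_0\le c$. This gives a run $\mathbf Y_0,\dots,\mathbf Y_{k_0+K}$ in $\mathcal K'$ with $\mathbf Y_{k_0+k}=\mathbf W_k$. By (B.1), the numbers $\rho_j=|r(\mathbf Y_j)|$ are nonincreasing. Also $\eta\sum_{j<k_0+K}\rho_j\le C\Lambda$.

*Step 2: form blocks.* For each $t\in\{k_0,2k_0,4k_0,\dots\}$ with $t\le k_0+K$, put
$$M_t=\min\Big(\frac t2,\ \Big\lfloor\frac{c_2}{2\eta\rho_{t/2}}\Big\rfloor\Big),$$
with $M_t=t/2$ if $\rho_{t/2}=0$. For small $\eta_0$, we have $M_t\ge1$. Split the indices in $[t,2t)\cap[k_0,k_0+K]$ into consecutive blocks of $\lfloor M_t/4\rfloor+1$ indices, the last possibly shorter.

This produces at most $1+4t/M_t\le C(1+\eta t\rho_{t/2})$ blocks. By monotonicity,
$$t\rho_{t/2}\le4\sum_{t/4\le j<t/2}\rho_j,$$
and these ranges are disjoint for distinct $t$. There are at most $C(1+\log(1+T))$ values of $t$. The total number of blocks is therefore at most $CH$.

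*Step 3: approximate each block.* Fix $p\ge1$. Let $S_i$ be spanned by the columns of $\Phi_i$ at the first $p$ indices of every block, using all indices of shorter blocks. Then $\dim S_i\le CHp$ and $\mathsf d(\mathbf W)=0$.

Consider a block starting at $k\in[t,2t)$. Write $M=M_t$ and $g_j=\Phi(\mathbf Y_j)$. Since $k-M\ge t/2$, Lemma D.2 applies at $\mathbf Y_{k-M}$ with horizon $2M$. Whenever $a\ge0$ and $k+a+p$ lies in the block, it gives
$$|\Delta^pg_{k+a}|\le C2^p\binom{M+p}p^{-1}\le C\,2^p\,p!\,M^{-p}.$$
For $k+j$ in the block with $j\ge p$, Newton's formula reads
$$g_{k+j}=\sum_{a<p}\binom ja\Delta^ag_k+\sum_{a=0}^{j-p}\binom{j-1-a}{p-1}\Delta^pg_{k+a}.$$
The first sum is a linear combination of the chosen snapshots. The coefficients of the second add up to $\binom jp\le j^p/p!$. As $j\le M/4$,
$$\mathsf d(\mathbf Y_{k+j})\le C(2j/M)^p\le C2^{-p}.$$
Take $p=\lceil C(H+\ell)\rceil$ with $C$ large. Since $H+\ell=\Lambda+\ell_T$, Proposition B.3 applies. $\square$

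## E Infinite time

### E.1 A gradient inequality for all widths

We use the theorem of Łojasiewicz (1963): if $F$ is real analytic near a point $x_0$ of a finite-dimensional space, then $|\nabla F|\ge c\,|F-F(x_0)|^{1-\theta}$ near $x_0$, for some $c>0$ and $\theta\in(0,\frac12]$. The reduction of [MC] makes it uniform in the widths.

**Lemma E.1.** *There are $\theta\in(0,\frac12]$ and a finite set $\Gamma\subset\mathbb R$, depending only on the training problem, such that*
$$|\nabla\mathcal L(\mathbf W)|\ge c\operatorname{dist}(\mathcal L(\mathbf W),\Gamma)^{1-\theta}\qquad\text{for all }\mathbf W\in\mathcal K'.$$

*Proof.* There are finitely many $\mathbf m$ with hidden widths $0\le m_i\le n_0+i$. For each, the set $\mathcal K'\cap\mathsf{Rep}(\mathbf m)$ is compact and $\mathcal L$ is analytic near it. Cover these sets by finitely many Łojasiewicz neighborhoods. Let $\Gamma$ consist of the losses at their centers, and let $\theta$ be the smallest exponent. As $\mathcal L$ is bounded, the inequality holds for these widths.

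For general $\mathbf W\in\mathcal K'$, let $S_i$ be the column space of $X_i(\mathbf W)$. Then $m_i\le n_0+i$, and $\mathbf R=\mathbf Q^T\cdot\mathbf W$ lies in $\mathcal K'$ by (B.3). Since $A_iS_{i-1}\subset S_i$ and $b_i\in S_i$, the columns of $X_i(\mathbf W+\mathbf Q\cdot\mathbf Z)$ lie in $S_i$ for every $\mathbf Z\in\mathsf{Rep}(\mathbf m)$. Lemma B.2(1) gives
$$\mathcal L(\mathbf W+\mathbf Q\cdot\mathbf Z)=\mathcal L(\mathbf R+\mathbf Z).$$
Hence $\mathcal L(\mathbf W)=\mathcal L(\mathbf R)$ and $|\nabla\mathcal L(\mathbf W)|\ge|\mathbf Q^T\cdot\nabla\mathcal L(\mathbf W)|=|\nabla\mathcal L(\mathbf R)|$. $\square$

**Lemma E.2.** *Let $\mathbf V_0,\dots,\mathbf V_j$ be gradient descent iterates with $\mathbf V_0,\dots,\mathbf V_{j-1}\in\mathcal K'$. Then*
$$\sum_{k<j}|\mathbf V_{k+1}-\mathbf V_k|\le C\big(\mathcal L(\mathbf V_0)-\mathcal L(\mathbf V_j)\big)^\theta .$$

*Proof.* Consider a step of length $\sigma>0$. Put $a=\mathcal L(\mathbf V_k)-\mathcal L(\mathbf V_{k+1})\le C$ and $b=\operatorname{dist}(\mathcal L(\mathbf V_k),\Gamma)$. By (B.1), we have $\sigma|\nabla\mathcal L(\mathbf V_k)|\le2a$ and $\sigma^2\le2a$.

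If $b\ge a$, Lemma E.1 gives $\sigma\le Cab^{\theta-1}$. If $b<a$, we use $\sigma\le\sqrt{2a}\le Ca^\theta$. In both cases,
$$\sigma\le Ca(a+b)^{\theta-1}\le C\int_{\mathcal L(\mathbf V_{k+1})}^{\mathcal L(\mathbf V_k)}\operatorname{dist}(t,\Gamma)^{\theta-1}\,dt .$$
Sum over $k$. The integral over any interval of length $l$ is at most $2|\Gamma|\,l^\theta/\theta$. $\square$

### E.2 Proof of Theorem 4.3

Let $\varepsilon'=c\,\varepsilon^{1/\theta}$ with $c$ small. Choose $K$ with $\mathcal L(\mathbf W_K)-\mathcal L_*\le\varepsilon'$, and apply either part of Theorem 4.2 with accuracy $\varepsilon'$. Both parts were proved through Proposition B.3. So, with $\mathbf V_k=\gamma^k(\mathbf Q\cdot\mathbf R)$, a ball of constant radius about $\mathbf V_K$ lies in $\mathcal K'$. Also $\mathcal L(\mathbf V_K)-\mathcal L_*\le C\varepsilon'$.

Both runs lie in $\mathsf{Rep}(\mathbf n)$, so their losses never fall below $\mathcal L_*$. By Lemma E.2 and induction, $\mathbf V_k$ stays in that ball, and for all $k\ge K$
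$$|\mathbf V_k-\mathbf V_K|+|\mathbf W_k-\mathbf W_K|\le C(\varepsilon')^\theta .$$
In particular, $\mathbf V_k=\mathbf Q\cdot\gamma^k(\mathbf R)$ for all $k$. Both errors in Definition 3.2 are at most $C(\varepsilon')^\theta\le\varepsilon$ at every step.

It remains to bound $T$ and $\Lambda$. Note that $\log(1/\varepsilon')=O(\ell)$.

- In case (a), take $T=O(\ell)$ and $\Lambda=O(1)$. Then $H=O(\log\ell)$, and $p=O(\ell/\log\ell)$ sweeps suffice.
- In case (b), monotonicity gives $|r(\mathbf W_k)|\le\kappa/(\eta(k+1))$. Take $\log(1+T)=O(\ell)$ and $\Lambda=O(1)$. Then $H=O(\ell)$ and $p=O(\ell/\log\ell)$.
- In case (c), take $T=O(\ell)$ and $\Lambda=O(\ell)$. Then $H=O(\ell)$ and $p=O(\ell)$.

Theorem 4.2 and Lemma 4.1 now give the table. $\square$

### E.3 Proof of Proposition 4.4

By Lemma E.2, the entire run has length at most $C$. So there is a set of at most $C/\varepsilon$ iterates such that every iterate is within $c\varepsilon$ of one of them. Let $S_i$ be spanned by the columns of their matrices $\Phi_i$. Since $\Phi$ is Lipschitz, every $\mathsf d(\mathbf W_k)$ is at most a small constant times $\varepsilon$. Parts 2 and 3 of Lemma B.2 give both claims. $\square$

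## F Proof of Theorem 4.5

### F.1 A family of runs

Take $n_0=n_L=1$, identity activations and $r=(f(1)-5,\ f(-1)+5)/\sqrt2$. If $f(x)=\alpha x+\beta$, then $\mathcal L=\frac12((\alpha-5)^2+\beta^2)$. Take $B=42$, and let $I$ be an interval so large that only the norm condition matters.

For $\mathbf t\in[2,3]^n$, let $A^{(0)}$ be the tridiagonal matrix with diagonal $\mathbf t$ and adjacent entries $\frac12$. Its eigenvalues lie in $[1,4]$. Consider networks with zero biases and weights
$$A_1=u,\qquad A_2=A,\qquad A_3=u^T,\qquad A_4=\dots=A_L=w .$$
Initially $u$ is the first basis vector, $A=A^{(0)}$ and $w=1$. Here $\beta=0$ and $\alpha=w^{L-3}u^TAu$. Gradient descent preserves this form and the symmetry of $A$. With $\rho=5-\alpha$ and $g=\eta\rho w^{L-3}$, its updates are
$$u\leftarrow u+gAu,\qquad A\leftarrow A+g\,uu^T,\qquad w\leftarrow w+\eta\rho\alpha/w,$$
where the last is absent if $L=3$.

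Suppose $\rho_0,\dots,\rho_k>0$. Up to step $k+1$, all entries are then nonnegative and nondecreasing, and $A\succeq\mathrm{id}$. Up to step $k$, the bound $\alpha<5$ gives $|u|^2\le5$ and $w^{L-3}\le5/2$.

The growth of the top left entry of $A$ alone increases $\alpha$ by at least $\eta\rho$. Hence $\rho_{j+1}\le(1-\eta)\rho_j$ for $j\le k$. Since $\rho_0\le3$, we get $\eta\sum_{j\le k}\rho_j\le3$, and so
$$\|A^{(k)}\|_{\rm op}\le4+3\cdot\tfrac52\cdot5<42 .$$
Thus $\mathbf W_k$ is admissible, and its step has length at most $C\eta\rho_k$. It follows that $\rho_{k+1}\ge(1-C\eta)\rho_k>0$ for small $\eta$. By induction, the whole run is admissible, and
$$2(1-C\eta)^k\le\rho_k=|r(\mathbf W_k)|\le3e^{-\eta k}.\tag{F.1}$$

A second induction on the updates shows the following for $k<n$:

- $u_k$, $w_k$ and $A^{(k)}-A^{(0)}$ depend only on $t_1,\dots,t_k$.
- $A^{(k)}-A^{(0)}$ is supported in the top left $k\times k$ block.
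- $u_k$ is supported on the first $k+1$ coordinates, and its $(k+1)$-st coordinate is $\prod_{j<k}(g_j/2)$.

Therefore $\alpha_k=f_{\mathbf W_k}(1)$ depends only on $t_1,\dots,t_{k+1}$. It is affine in $t_{k+1}$, with slope
$$w_k^{L-3}\prod_{j<k}(g_j/2)^2>0.\tag{F.2}$$

### F.2 Counting competitors

Consider competitors with $m_1,m_2\le m$. Pad both layers with zeros to width $m$, and diagonalize the middle matrix by a singular value decomposition. These operations do not affect the outputs during training, by the identity in Lemma B.2(2). That identity holds for every linear network, since $B$ and $I$ may be enlarged.

A competitor and its learning rate are now described by $q=5m+2L-4$ real numbers. For $k<n$, its output $F_k$ at $x=1$ after $k$ steps is a polynomial in these numbers, of degree at most $L(2L)^k\le(2L)^n$.

*Exact agreement.* By (F.2), the map $\mathbf t\mapsto(\alpha_0,\dots,\alpha_{n-1})$ has an invertible triangular Jacobian. Its image therefore has positive measure. If $q<n$, the image of $(F_0,\dots,F_{n-1})$ has measure zero. So some $\mathbf t$ is matched by no competitor with $q<n$. This proves part 2.

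*Agreement within $\varepsilon$.* Let $\eta=\eta_1/n$, with $\eta_1$ a small constant. By (F.1), we have $\rho_k\ge1$ and hence $g_k\ge\eta$ for $k<n$. Choose the largest $n$ with
$$\Big(\frac{\eta_1}{2n}\Big)^{2n}\ge4\sqrt\varepsilon .$$
Then $n=\Theta(\ell/\log\ell)$, and every slope in (F.2) is at least $4\sqrt\varepsilon$.

Let $\mathbf t$ range over the grid $([2,3]\cap(2+\sqrt\varepsilon\,\mathbb Z))^n$, which has at least $\varepsilon^{-n/2}$ points. If two grid points first differ in $t_{k+1}$, their values of $\alpha_k$ differ by at least $4\varepsilon$.

Suppose that every grid point has a competitor of width at most $m$ with error at most $\varepsilon$. Consider the polynomials $F_k-j\varepsilon$ for $0\le k<n$ and integers $0\le j\le6/\varepsilon$. There are at most $7n/\varepsilon$ of them. Since $\alpha_k\in[2,5]$, two chosen competitors with the same sign pattern have outputs within $\varepsilon$ of each other. The corresponding values of $\alpha_k$ then differ by at most $3\varepsilon$. Distinct grid points thus give distinct sign patterns.

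We use the following bound (Matoušek, 2002, Theorem 6.2.1): for $M\ge q\ge2$, any $M$ real polynomials of degree at most $d$ in $q$ variables realize at most $(50dM/q)^q$ patterns in $\{-,0,+\}^M$. If $q\le n$, it gives
$$\varepsilon^{-n/2}\le\big(350\,n\,(2L)^n/\varepsilon\big)^q\le\varepsilon^{-2q}$$
for small $\varepsilon$, because $n=o(\ell)$. Hence $q\ge n/4$ in every case. Some grid point therefore requires $m\ge c\,\ell/\log\ell$, which proves part 1. $\square$
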